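\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{condition}{Condition}

\def\R{\mathcal{R}}
\def\V{\mathcal{V}}
\def\W{\mathcal{W}}
\def\E{\mathbb{E}}
\def\Xh{\hat{X}^{max}}

\begin{document}
\title{Penalised FTRL With Bounded Violation of Time-Varying Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a penalised Follow-The-Regularized-Leader (FTRL) algorithm for time-varying constraints that has $O(\sqrt t)$ regret and, for bounded constraint functions, $O(1)$ total violation. The benchmark and the violation measure are those of Leith and Iosifidis, who obtained $O(\sqrt t)$ violation given a Slater point and a penalty growth condition. We need neither assumption, and our bounds do not depend on the dimension. For $m$ constraints with values at most $B$, the violation is $O(m(1+\log\min\{B,t\}))$. For fixed $B$, it is $O(mt^{2/3}\log^{1/3}t)$ even when the violation in round $i$ is counted $i$ times. Matching lower bounds show that these are the optimal dimension-free rates. The algorithm replaces the exact penalty by a barrier that gradually forgets old constraints.
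\keywords{FTRL \and online convex optimisation \and constrained optimisation}
\end{abstract}

\section{Introduction}

In online convex optimisation \cite{zinkevich} a learner picks an action $x_\tau$ from a domain $D\subset\mathbb R^n$ and then sees a loss function $f_\tau$. The FTRL algorithm plays the minimiser of the past losses plus a strongly convex regulariser, and has $O(\sqrt t)$ regret after $t$ rounds \cite{mcmahan}. We study the case where each round also reveals $m$ constraint functions $g_\tau^{(1)},\dots,g_\tau^{(m)}$, again after the action has been chosen.

Leith and Iosifidis \cite{LI} adapted FTRL to this case by penalising the running averages of the constraints. Write $[a]^+=\max\{0,a\}$ and
\[
\bar g^{(j)}_\tau=\frac1\tau\sum_{i=1}^\tau g_i^{(j)},\qquad
h_\tau(x)=\sum_{j=1}^m\big[\bar g_\tau^{(j)}(x)\big]^+ .
\]
With regulariser $R_\tau$ and a constant $\gamma$, their update is
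\begin{equation}
x_{\tau+1}\in\arg\min_{x\in D}\Big\{R_\tau(x)+\sum_{i=1}^\tau\big(f_i(x)+\gamma h_i(x)\big)\Big\}.\label{eq:old}
\end{equation}
Their benchmark is the set of actions that satisfy every running average,
\[
\Xh_t=\big\{x\in D:\ \bar g_i^{(j)}(x)\le0,\ \forall i\le t,\ j\le m\big\}.
\]
It contains the customary benchmark $X_t^{min}$ of actions that satisfy every individual constraint, and can be much larger. Regret against $y\in\Xh_t$ and violation are
\[
\R_t(y)=\sum_{i=1}^t\big(f_i(x_i)-f_i(y)\big),\qquad \V_t=\sum_{i=1}^t h_i(x_i).
\]
The main result of that paper \cite[Theorem 2]{LI} is that both are $O(\sqrt t)$ for large enough $\gamma$. It requires a common Slater point, and it requires the number of averaged constraints active at each boundary point of $\Xh_\tau$ to grow linearly in $\tau$.

We remove both requirements and find the optimal violation. Normalise the diameter and the Lipschitz constants to one, and let $B\ge1$ be an upper bound on the constraint functions. Our algorithm knows neither $B$ nor $t$, and guarantees
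\[
\R_t(y)\le 2\sqrt t+9,\qquad \V_t\le m\min\{1+2\ln t,\ 49+8\ln B\}.
\]

\emph{Importance of Using a Finer Measure.} A bounded $\V_t$ does not tell us how quickly the violations die out. We therefore also consider the violation of the sum-constraints themselves, without the factor $1/i$:
\[
\W_t=\sum_{i=1}^t i\,h_i(x_i)=\sum_{i=1}^t\sum_{j=1}^m\Big[\sum_{k=1}^i g_k^{(j)}(x_i)\Big]^+ .
\]
An exact penalty can leave $\W_t$ linear in $t$ (Section \ref{sec:exact}). Our algorithm has $\W_t=O(mt^{2/3}\log^{1/3}t)$ for fixed $B$. In high dimension, no algorithm with $O(\sqrt t)$ regret improves this rate, or our bound on $\V_t$, by more than a constant factor.

\section{Related Work}

Mannor et al.\ \cite{mannor} showed that one cannot in general compete with actions that are feasible only on average over the whole horizon. Most later work uses $X_t^{min}$ or restricts the constraints. Primal-dual methods cover fixed constraints \cite{mahdavi}, and give $O(\sqrt t)$ regret and long-term violation for i.i.d.\ constraints \cite{yu} and additively perturbed constraints \cite{valls}, given a Slater point. For stochastic constraints, the Slater point is removed in \cite{yll} at the cost of a logarithmic factor.

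For adversarial constraints, Sinha and Vaze \cite{sv} obtain $O(\sqrt t)$ regret and $\sum_i[g_i(x_i)]^+=O(\sqrt t\log t)$ without a Slater point; an anytime version is in \cite{anytime}. Vaze and Sinha \cite{vs} project gradient steps onto the intersection of the past constraint sets. That algorithm has $O(\sqrt t)$ regret, with violation $O(t^{1/3})$ in the plane \cite{bmv} and $O(\sqrt t)$ in any fixed dimension \cite{ss}, and its violation can be $\Omega(t^{(n-1)/(2n)})$ \cite{bmv2}. Nested convex-body chasing is applied to the problem in \cite{sc}. Any such method can be run on the averages $\bar g_\tau^{(j)}$ to bound $\V_t$. However, by Theorem \ref{th:lower} with $B=t$, no guarantee for arbitrary Lipschitz constraints can yield a dimension-free $O(1)$ bound in this way.

Other work exploits slow variation. Closest to our setting, Kolev et al.\ \cite{kolev} treat smooth time-averaged constraints using only first-order feedback. Under a containment condition on the feasible sets they obtain $O(1/\sqrt\tau)$ violation in round $\tau$, hence $\V_t=O(\sqrt t)$. Hamoud et al.\ \cite{hamoud} avoid all violation of slowly changing constraints, with the help of a Slater point. Lekeufack and Jordan \cite{lj} bound the violation by the error in predicting the gradients of $[g_\tau]^+$. As they note, this does not give $\tilde O(1)$ violation even for a fixed constraint.

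The best dimension-free bound that we can extract from earlier algorithms comes from a simple observation. Run on the averages, the algorithm of \cite{vs} plays $x_\tau\in\Xh_{\tau-1}$, so $h_\tau(x_\tau)\le mB/\tau$. Table \ref{tab} includes the resulting rates.

\begin{table}[t]
\centering
\caption{Dimension-free violation rates with $O(\sqrt t)$ regret against $\Xh_t$, for fixed $m$ and $B$. The first two entries for $\W_t$ use $\W_t\le t\V_t$.}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Method & Extra assumptions & $\V_t$ & $\W_t$\\
\midrule
\cite[Theorem 2]{LI} & Slater, growth & $O(\sqrt t)$ & $O(t^{3/2})$\\
\cite{sv} on averages & none & $O(\sqrt t\log t)$ & $O(t^{3/2}\log t)$\\
\cite{vs} on averages & none & $O(\log t)$ & $O(t)$\\
Theorems \ref{th:main} and \ref{th:lower} & none & $\Theta(1)$ & $\Theta(t^{2/3}\log^{1/3}t)$\\
\bottomrule
\end{tabular}
\end{table}

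We borrow several ideas. Averaging the constraints is from \cite{LI}, and playing inside all past constraints is as in \cite{LI,vs}. Our penalty weight grows exponentially with the violation and is then controlled through $\R_t\ge-t$. This adapts the Lyapunov argument of \cite{sv}, and the crude lower bound on regret is already used in \cite{mahdavi}. Barrier methods are classical \cite{fm}. The main new ingredients are the particular barrier \eqref{eq:margin} and the inequality it satisfies, Lemma \ref{lem:key}.

\section{Preliminaries}

\subsection{Assumptions}

Norms are Euclidean, and $\ell_t:=1+\ln t$. The functions of round $\tau$ are revealed in full after $x_\tau$ is played. In our upper bounds they may depend on $x_1,\dots,x_\tau$.

\begin{condition}[Convexity and Feasibility]\label{cond:basic}
(i) $D\subset\mathbb R^n$ is compact and convex, with diameter at most $1$. (ii) For all $\tau\le t$ and $j\le m$, the functions $f_\tau$ and $g_\tau^{(j)}$ are $1$-Lipschitz on $D$, and the sums $\sum_{i\le\tau}f_i$ and $\sum_{i\le\tau}g_i^{(j)}$ are convex. (iii) $\Xh_t\ne\emptyset$.
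\end{condition}

A problem with known diameter $d$ and Lipschitz constants $L_f,L_g$ is brought to this form by rescaling. Regret is then measured in units of $L_fd$, and violation and $B$ in units of $L_gd$.

\begin{remark}
The introduction of \cite{LI} also mentions the measure $[\sum_i g_i(x_i)]^+$, although the main theorem there concerns $\V_t$. Under Condition \ref{cond:basic} alone, that measure and the regret cannot both be sublinear. Take $D=[0,1]$, with $T$ rounds of $(f_i,g_i)=(x/2,-x)$ followed by $T$ rounds of $(-x,x)$. Then $\Xh_{2T}=D$, and every sequence of actions has $\sum_{i\le2T}g_i(x_i)=T/2-\R_T(0)-\R_{2T}(1)$.
\end{remark}

\subsection{Two Inequalities}

The first inequality bounds the violation of any learner that respects past constraints. Its proof is in the Appendix.

\begin{lemma}[Respecting the Past]\label{lem:past}
Let $D$ have diameter at most $1$. Let $c_0=0$ and $c_1,\dots,c_t:D\to\mathbb R$ be such that $c_\tau-c_{\tau-1}$ is $p_\tau$-Lipschitz. If $x_1,\dots,x_{t+1}\in D$ satisfy $c_i(x_\tau)\le0$ whenever $i<\tau$, then $\sum_{\tau=1}^t[c_\tau(x_\tau)]^+\le\sum_{\tau=1}^tp_\tau$.
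\end{lemma}

\begin{lemma}\label{lem:holder}
For $a,b\ge0$ and $\kappa\ge1$, \ $\kappa(a+b)^{2/3}-a^{2/3}\ge(\kappa^3-1)^{1/3}b^{2/3}$.
\end{lemma}
\begin{proof}
Apply H\"older's inequality with exponents $3/2$ and $3$ to the vectors $(a^{2/3},b^{2/3})$ and $(1,(\kappa^3-1)^{1/3})$. \qed
\end{proof}

\section{Penalised FTRL With a Barrier}

\subsection{Exact Penalties Are Not Enough}\label{sec:exact}

When the penalty in \eqref{eq:old} is exact, the update minimises $R_\tau+\sum_{i\le\tau}f_i$ over $\Xh_\tau$. The following example shows that this does not give bounded violation.

Let $D$ be the ball of radius $1/2$ about the origin, $m=1$ and $R_\tau(x)=\sqrt\tau\|x\|^2$. Write $x[k]$ for the $k$th coordinate of $x$. Epoch $k=1,\dots,n$ has three parts of $2^k$ rounds each. The loss is $-x[k]$ throughout the epoch, and the constraint function is $x[k]-\frac12$, then $\frac12$, then $-x[k]$ in the three parts. At the end of the epoch the sum of the constraints is again zero, and the benchmark set has acquired the restriction $x[k]\le0$.

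After $s$ rounds of the middle part, the restriction is $x[k]\le\frac12-s2^{-k-1}$. For $k\ge3$ the update meets it with equality. Indeed, the other coordinates of the minimiser are zero, and the unconstrained optimum of $x[k]$ is at least $2^k/(2\sqrt{6\cdot2^k})\ge\frac12$. So $\tau h_\tau(x_\tau)=\frac12$ in every round of the middle part, and the epoch adds at least $1/12$ to $\V_t$. At the end, $\V_t=\Omega(\log t)$ and $\W_t=\Omega(t)$.

The learner loses because it stays on a boundary that is moving inwards. We need a penalty that also acts inside the feasible set.

\subsection{Barriers For Time-Varying Constraints}

We describe the algorithm for a general sequence of constraints $c_\tau^{(j)}$, and take $c_\tau^{(j)}=\bar g_\tau^{(j)}$ in Section \ref{sec:main}. Let $S_0=D$ and
\[
S_\tau=\{x\in D:\ c_i^{(j)}(x)\le0,\ \forall i\le\tau,\ j\le m\}.
\]
The algorithm has two sequences of parameters: scales $\lambda_\tau>0$ and forgetting rates $\rho_\tau\in[0,1]$.

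\begin{condition}[Admissible Parameters]\label{cond:par}
The domain and losses are as in Condition \ref{cond:basic}. Each $c_\tau^{(j)}$ is convex and $1$-Lipschitz, and $S_t\neq\emptyset$. For $2\le\tau\le t$ and all $j$, the function $\lambda_\tau c_\tau^{(j)}-\lambda_{\tau-1}c_{\tau-1}^{(j)}$ is $\rho_\tau$-Lipschitz.
\end{condition}

\subsubsection{A Barrier Which Forgets.}
Define the \emph{margin} of $x\in S_\tau$ by $M_0^{(j)}=1$ and
\begin{equation}
M_\tau^{(j)}(x)=\min\Big\{1,\ \min_{1\le s\le\tau}\Big(\big(-\lambda_sc_s^{(j)}(x)\big)^{2/3}+\sum_{i=s+1}^\tau\rho_i\Big)\Big\}.\label{eq:margin}
\end{equation}
The margin is small when some recent constraint has little slack. It is continuous and concave on $S_\tau$, takes values in $[0,1]$, and satisfies $M_\tau^{(j)}\le M_{\tau-1}^{(j)}+\rho_\tau$. Fix any first action $x_1\in D$. Our penalty is
\[
\Psi_\tau(x)=\|x-x_1\|^2+1-\frac1m\sum_{j=1}^mM_\tau^{(j)}(x),
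\]
a convex function on $S_\tau$ with values in $[0,2]$. To a violation of size $r\in[0,1]$ we assign the charge
\[
q_\tau(r)=\max\Big\{r^2,\ \min\big\{(\lambda_\tau r)^{2/3},\lambda_\tau^{-2}\big\}\Big\}\in[0,1].
\]
Violations never exceed $1$, because $S_\tau\neq\emptyset$ and $D$ has diameter at most $1$.

The next lemma says that a violation must show up either as an increase of the penalty or as a gap in Jensen's inequality for it.

\begin{lemma}[Gain From a Violation]\label{lem:key}
Assume Condition \ref{cond:par}. Let $1\le\tau\le t$, $x\in S_{\tau-1}$, $y\in S_\tau$ and $z=(x+y)/2$. Then
\[
\Psi_\tau(y)+\Psi_{\tau-1}(x)-2\Psi_{\tau-1}(z)+\rho_\tau\ \ge\ \frac1{3m}\sum_{j=1}^mq_\tau\big([c_\tau^{(j)}(x)]^+\big).
\]
\end{lemma}
\begin{proof}
Put $\delta=\|x-y\|$. The left side is the average over $j$ of
\[
Q=\tfrac12\delta^2+2M_{\tau-1}^{(j)}(z)-M_{\tau-1}^{(j)}(x)-M_\tau^{(j)}(y)+\rho_\tau .
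\]
Fix $j$ and omit it. Write $\lambda=\lambda_\tau$ and $r=[c_\tau(x)]^+$. We show that $Q\ge q_\tau(r)/3$.

By concavity, $2M_{\tau-1}(z)-M_{\tau-1}(x)\ge M_{\tau-1}(y)\ge M_\tau(y)-\rho_\tau$. Also $r\le\delta$, since $c_\tau(y)\le0$. Hence $Q\ge\delta^2/2\ge r^2/2$. It remains to prove $Q\ge\frac13\min\{(\lambda r)^{2/3},\lambda^{-2}\}$ when $r>0$. Let $w=-\lambda c_\tau(y)$. Then $0\le w\le\lambda\delta$ and $M_\tau(y)\le\min\{1,w^{2/3}\}$.

\emph{Case 1: $M_{\tau-1}(z)=1$.} Let $p=\min\{1,w^{2/3}\}$. We have $p^3\le\lambda^2\delta^2$ and $1-p\ge(1-p^3)/3$, so
\[
Q\ge\frac{\delta^2}2+1-p\ge\frac{p^3\lambda^{-2}+(1-p^3)}3\ge\frac13\min\{1,\lambda^{-2}\}.
\]
This suffices, because $\min\{(\lambda r)^{2/3},\lambda^{-2}\}\le\min\{1,\lambda^{-2}\}$.

\emph{Case 2: $M_{\tau-1}(z)<1$.} Some $s\le\tau-1$ attains the minimum in the definition of $M_{\tau-1}(z)$. Let $u=-\lambda_sc_s$, which is concave and nonnegative on $S_{\tau-1}$, and let $a=\sum_{i=s+1}^\tau\rho_i$. Then $M_{\tau-1}(z)=u(z)^{2/3}+a-\rho_\tau$ and $M_{\tau-1}(x)\le u(x)^{2/3}+a-\rho_\tau$. Therefore
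\begin{equation}
Q\ge\big(\tfrac12\delta^2+a\big)+\big(2u(z)^{2/3}-u(x)^{2/3}\big)-w^{2/3}.\label{eq:Q}
\end{equation}
Set $\kappa=(7/4)^{1/3}$ and $\zeta=[u(y)-u(x)]^+$. The AM--GM inequality for the three numbers $\delta^2/2$, $a/2$, $a/2$ gives
\begin{equation}
\tfrac12\delta^2+a\ge\tfrac32(a\delta)^{2/3}\ge\kappa(a\delta)^{2/3}.\label{eq:amgm}
\end{equation}
Next we claim that
\begin{equation}
2u(z)^{2/3}-u(x)^{2/3}\ge\kappa\zeta^{2/3}.\label{eq:curv}
\end{equation}
If $\zeta=0$, this follows from $u(z)\ge u(x)/2$. If $\zeta>0$, then $u(z)\ge u(x)+\zeta/2$, and by Lemma \ref{lem:holder} the left side is at least $7^{1/3}(\zeta/2)^{2/3}=\kappa\zeta^{2/3}$.

Finally, $\lambda c_\tau+u$ is $a$-Lipschitz by Condition \ref{cond:par}. Comparing its values at $x$ and $y$ gives $\lambda r+w\le\zeta+a\delta$. Insert \eqref{eq:amgm} and \eqref{eq:curv} into \eqref{eq:Q}, use the subadditivity of $b\mapsto b^{2/3}$, and apply Lemma \ref{lem:holder} again:
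\[
Q\ge\kappa(\zeta+a\delta)^{2/3}-w^{2/3}\ge\kappa(w+\lambda r)^{2/3}-w^{2/3}\ge(3/4)^{1/3}(\lambda r)^{2/3}.
\]
As $(3/4)^{1/3}>1/3$, the proof is complete. \qed
\end{proof}

Inequality \eqref{eq:amgm} explains the exponent $2/3$. Over a step of length $\delta$, the changes in an old constraint and in the current one can differ by $a\delta$. Forgetting supplies $a$ and strong convexity supplies $\delta^2$, and together they pay for $(a\delta)^{2/3}$.

\subsubsection{A Weight Which Adapts.}
Start from $\gamma_0=1$. After round $\tau$, compute
\begin{equation}
v_\tau=\frac1m\sum_{j=1}^mq_\tau\big([c_\tau^{(j)}(x_\tau)]^+\big),\qquad
\gamma_\tau=\gamma_{\tau-1}\Big(1+\frac{v_\tau}{12}-\frac{\rho_\tau}2\Big)+\frac1{\tau(\tau+1)},\label{eq:gamma}
\end{equation}
and play
\begin{equation}
x_{\tau+1}=\arg\min_{x\in S_\tau}\Phi_\tau(x),\qquad
\Phi_\tau=R_\tau+\sum_{i=1}^\tau f_i+\gamma_\tau\Psi_\tau,\label{eq:new}
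\end{equation}
where $R_\tau(x)=\sqrt{\tau+1}\,\|x-x_1\|^2$. The weight is positive, so $\Phi_\tau$ is continuous and strongly convex on the compact convex set $S_\tau$. The minimiser therefore exists and is unique. Like \eqref{eq:old}, the update is a convex program that involves all past constraints.

\begin{theorem}[Regret and Total Charge]\label{th:general}
Under Condition \ref{cond:par}, the updates \eqref{eq:gamma}--\eqref{eq:new} satisfy $\R_t(y)\le2\sqrt t+9$ for all $y\in S_t$, and
\[
\sum_{\tau=s+1}^tv_\tau\le39\,\ell_t+13\sum_{\tau=s+1}^t\rho_\tau\qquad\text{for all }0\le s<t.
\]
\end{theorem}
\begin{proof}
\textit{Regret}: Let $\phi_\tau=\Phi_\tau(x_{\tau+1})$. The point $x_1$ minimises $\Phi_0$, and $\phi_0=0$. Fix $\tau\ge1$ and put $z=(x_\tau+x_{\tau+1})/2$ and $\delta=\|x_\tau-x_{\tau+1}\|$. Since $z\in S_{\tau-1}$, we have $\Phi_{\tau-1}(z)\ge\Phi_{\tau-1}(x_\tau)$, and so
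\[
\phi_\tau-\phi_{\tau-1}\ge\Phi_\tau(x_{\tau+1})+\Phi_{\tau-1}(x_\tau)-2\Phi_{\tau-1}(z).
\]
We bound the three parts of the right side separately. The regulariser contributes at least $\sqrt\tau\delta^2/2$. By convexity of $\sum_{i<\tau}f_i$, the losses contribute at least $f_\tau(x_{\tau+1})\ge f_\tau(x_\tau)-\delta$. By Lemma \ref{lem:key}, the penalty contributes at least
\begin{align*}
\gamma_{\tau-1}\Big(\frac{v_\tau}3-\rho_\tau\Big)+(\gamma_\tau-\gamma_{\tau-1})\Psi_\tau(x_{\tau+1})
&\ge\gamma_{\tau-1}\Big(\frac{v_\tau}3-2\rho_\tau\Big)\\
&=4(\gamma_\tau-\gamma_{\tau-1})-\frac4{\tau(\tau+1)},
\end{align*}
where we used $\gamma_\tau-\gamma_{\tau-1}\ge-\gamma_{\tau-1}\rho_\tau/2$ and $0\le\Psi_\tau\le2$. Since $\sqrt\tau\delta^2/2-\delta\ge-1/(2\sqrt\tau)$, summing over $\tau$ gives
\[
\phi_t\ge\sum_{\tau=1}^tf_\tau(x_\tau)-\sqrt t+4\gamma_t-8 .
\]
For $y\in S_t$ we also have $\phi_t\le\Phi_t(y)\le\sqrt{t+1}+\sum_{\tau\le t}f_\tau(y)+2\gamma_t$. Hence
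\begin{equation}
\R_t(y)+2\gamma_t\le2\sqrt t+9,\label{eq:master}
\end{equation}
which implies the regret bound.

\textit{Total Charge}: The losses are $1$-Lipschitz, so $\R_t(y)\ge-t$, and \eqref{eq:master} gives $\gamma_t\le6t$. By \eqref{eq:gamma}, $\gamma_s\ge1/t^2$ for $0\le s<t$. Since $v_\tau,\rho_\tau\in[0,1]$ and $\ln(1+b)\ge b/(1+b)$ for $b>-1$,
\[
\ln\frac{\gamma_\tau}{\gamma_{\tau-1}}\ge\ln\Big(1+\frac{v_\tau}{12}\Big)+\ln\Big(1-\frac{\rho_\tau}2\Big)\ge\frac{v_\tau}{13}-\rho_\tau .
\]
Sum over $s<\tau\le t$ and use $\ln(\gamma_t/\gamma_s)\le\ln(6t^3)\le3\ell_t$. \qed
\end{proof}

\subsection{Main Result: $O(\sqrt t)$ Regret \& Bounded Violation}\label{sec:main}

Running averages change slowly whatever the underlying constraints are, so one choice of parameters works for every input.

\begin{theorem}[Penalised FTRL With a Barrier]\label{th:main}
Run \eqref{eq:gamma}--\eqref{eq:new} with $c_\tau^{(j)}=\bar g_\tau^{(j)}$, $\lambda_\tau=\ell_\tau/2$ and $\rho_\tau=\ell_\tau/\tau$. Let $t$ be any time at which Condition \ref{cond:basic} holds, and let $B\ge1$ satisfy $g_i^{(j)}\le B$ on $D$ for all $i\le t$ and $j\le m$. Then
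\begin{align*}
\R_t(y)&\le2\sqrt t+9\qquad\forall y\in\Xh_t,\\
\V_t&\le m\min\{1+2\ln t,\ 49+8\ln B\},\\
\W_t&\le224\,mB\,t^{2/3}(1+\ln t)^{1/3}.
\end{align*}
\end{theorem}
\begin{proof}
\textit{Regret}: Here $S_\tau=\Xh_\tau$. Put $\theta_\tau=\lambda_\tau/\tau$. The sequence $\lambda_\tau$ increases, $\theta_\tau$ decreases, and $\rho_\tau=2\theta_\tau\le1$. For $\tau\ge2$ the function
\[
\lambda_\tau\bar g^{(j)}_\tau-\lambda_{\tau-1}\bar g^{(j)}_{\tau-1}=\theta_\tau g^{(j)}_\tau-(\theta_{\tau-1}-\theta_\tau)\sum_{i<\tau}g^{(j)}_i
\]
has Lipschitz constant at most $\theta_\tau+(\tau-1)(\theta_{\tau-1}-\theta_\tau)=2\theta_\tau+\lambda_{\tau-1}-\lambda_\tau\le\rho_\tau$. So Condition \ref{cond:par} holds, at time $t$ and at all earlier times. Theorem \ref{th:general} gives the regret bound.

\textit{Weighted Violation}: Fix $\tau$ and $j$, and let $r=[\bar g_\tau^{(j)}(x_\tau)]^+$. Because $x_\tau\in\Xh_{\tau-1}$, we have $\tau r\le[g_\tau^{(j)}(x_\tau)]^+\le B$. Thus $\sigma=\tau r/B$ lies in $[0,1]$, and
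\[
(\lambda_\tau r)^{2/3}=(\theta_\tau B\sigma)^{2/3}\ge\theta_\tau^{2/3}\sigma .
\]
The maximum of $(1+\ln b)^4/b$ over $b\ge1$ is $256/e^3<16$. Hence $\lambda_\tau^4\le\tau$, which is equivalent to $\lambda_\tau^{-2}\ge\theta_\tau^{2/3}$. It follows that $q_\tau(r)\ge\theta_\tau^{2/3}\sigma$. Summing over $j$,
\[
\tau h_\tau(x_\tau)\le mB\,\theta_\tau^{-2/3}v_\tau\le mB\,(2t/\ell_t)^{2/3}v_\tau\qquad(\tau\le t).
\]
For $s=\lfloor t/2\rfloor$ we have $\sum_{\tau=s+1}^t\rho_\tau\le\ell_t(t-s)/(s+1)\le\ell_t$. Theorem \ref{th:general} then gives $\sum_{\tau=s+1}^tv_\tau\le52\ell_t$, and so
\[
\W_t-\W_{\lfloor t/2\rfloor}\le52\cdot2^{2/3}mB\,t^{2/3}\ell_t^{1/3}.
\]
Apply this at times $t,\lfloor t/2\rfloor,\lfloor t/4\rfloor,\dots,1$ and add. The bound on $\W_t$ follows from $52\cdot2^{2/3}/(1-2^{-2/3})<224$.

\textit{Constraint Violation}: For $\tau\ge2$, the difference $\bar g^{(j)}_\tau-\bar g^{(j)}_{\tau-1}=(g^{(j)}_\tau-\bar g^{(j)}_{\tau-1})/\tau$ is $(2/\tau)$-Lipschitz. Lemma \ref{lem:past}, applied for each $j$, gives
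\begin{equation}
\V_s\le m(1+2\ln s)\qquad(1\le s\le t).\label{eq:log}
\end{equation}
Since $\ell_i\le2i^{1/4}$, we also have $\W_i\le283\,mB\,i^{3/4}$ for all $i\le t$. For $1\le s<t$, summation by parts and the identity $1/t=\sum_{i\ge t}1/(i(i+1))$ give
\[
\V_t-\V_s\le\sum_{i=s+1}^{t-1}\frac{\W_i}{i(i+1)}+\frac{\W_t}t\le283\,mB\sum_{i>s}i^{-5/4}\le1132\,mB\,s^{-1/4}.
\]
Take $s=\lceil(150B)^4\rceil$. By \eqref{eq:log}, $\V_{\min\{s,t\}}\le m(41.1+8\ln B)$. If $t>s$, the remaining rounds add at most $7.6\,m$. Hence $\V_t\le m(49+8\ln B)$. \qed
\end{proof}

The logarithmic bound needs no uniform bound on the constraint values. When there is such a bound and Condition \ref{cond:basic} holds for all $t$, the violation summed over all time is finite.

\subsection{Necessity of the Violation Rates}

Both rates in Theorem \ref{th:main} are forced, including the logarithmic factors. Affine losses and constraints suffice.

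\begin{theorem}[Lower Bounds]\label{th:lower}
For every $C>0$ there are $c>0$ and $t_0$ with the following property. Let $n\ge t$, $D=\{x\in\mathbb R^n:\|x\|\le\frac12\}$ and $B\ge1$. Consider inputs of length $t$, fixed in advance, that consist of affine functions, satisfy Condition \ref{cond:basic} and have $g_i^{(j)}\le B$. Suppose that a possibly randomised algorithm has $\E\R_\tau(y)\le C\sqrt\tau$ on all such inputs, for all $\tau\le t$ and $y\in\Xh_\tau$. Then:
\begin{enumerate}
\item[(i)] on some such input, $\E\V_t\ge c\,m(1+\ln\min\{B,t\})$;
\item[(ii)] if $t\ge t_0$, then on some such input, $\E\W_t\ge c\,m\,t^{2/3}(\ln t)^{1/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By averaging, it is enough to give random inputs. All $m$ constraints are taken equal. As in the usual lower bound for the perceptron, we keep introducing fresh coordinates.

\textit{Construction}: There are $K$ epochs. Epoch $k$ consists of $N$ phases of $3H_k$ rounds each, and ends at time $t_k$. All later functions are zero. Each phase has its own coordinate $i$. Let $a=1/(2\sqrt N)$. We specify the sums $G_\tau=\sum_{l\le\tau}g_l$. If $\tau$ is the $s$th round of a phase in epoch $k$, put
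\[
G_\tau(x)=\min\{s,\,H_k,\,3H_k-s\}\,(x[i]-a)+H_ka\,\xi_\tau .
\]
Call $\tau$ a \emph{middle} round if $H_k<s\le2H_k$. In middle rounds, the $\xi_\tau$ are independent Bernoulli variables with mean $1/(2H_k)$, and $f_\tau(x)=-\beta_kx[i]$. In other rounds $\xi_\tau=0$ and $f_\tau=0$. The numbers $\beta_k\in(0,1]$ will satisfy $\beta_{k+1}H_{k+1}=2\beta_kH_k$.

The sum $G_\tau$ vanishes at the end of each phase. Each $g_\tau=G_\tau-G_{\tau-1}$ is affine, $1$-Lipschitz and at most $\max\{1,H_ka\}$ on $D$. Also $0\in\Xh_t$.

\textit{Regret}: Let $A_k=H_k^{-1}\E\sum_\tau\big[x_\tau[i]\big]^+$, where the sum is over the middle rounds of epoch $k$ and $i$ is the coordinate in use at time $\tau$. Let $y_k$ equal $a$ on the coordinates of those phases of epoch $k$ in which every $\xi_\tau$ is zero, and equal zero elsewhere. Then $\|y_k\|\le\frac12$ and $y_k\in\Xh_t$. Each phase qualifies with probability at least $\frac12$, so the expected loss of $y_k$ up to time $t_k$ is at most $-\beta_kH_k\sqrt N/4$. The learner's expected loss is at least $-\sum_{l\le k}\beta_lH_lA_l$. Applying the regret guarantee conditionally on the input, we obtain
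\[
\frac{\sqrt N}4-\sum_{l\le k}2^{l-k}A_l\le\frac{C\sqrt{t_k}}{\beta_kH_k}.
\]
Since $A_l\ge0$, summing over $k$ gives
\begin{equation}
\sum_{k=1}^KA_k\ge\frac{K\sqrt N}8-\frac C2\sum_{k=1}^K\frac{\sqrt{t_k}}{\beta_kH_k}.\label{eq:A}
\end{equation}

\textit{Violation}: In a middle round, $\xi_\tau$ is independent of $x_\tau$, and $G_\tau(x_\tau)=H_kx_\tau[i]$ when $\xi_\tau=1$. So $\E[G_\tau(x_\tau)]^+\ge\frac12\E\big[x_\tau[i]\big]^+$. Epoch $k$ therefore contributes at least $mH_kA_k/2$ to $\E\W_t$, and at least $mH_kA_k/(2t_k)$ to $\E\V_t$.

\textit{Part (i)}: Let $K=\lfloor\log_2(\min\{B,t\}/6)\rfloor$. If $K\ge1$, take $N=1$, $H_k=2^k$ and $\beta_k=1$. Then $t_k\le6H_k\le t$ and $H_ka\le B$, so the input is allowed. By \eqref{eq:A}, $\sum_kA_k\ge K/8-3C$, and hence $\E\V_t\ge m(K-24C)/96$. A second input has $g_1(x)=\frac12\pm x[1]$ with a uniformly random sign, and all other functions zero. It gives $\E\V_t\ge m/2$ whatever the value of $K$. The larger of the two bounds proves (i).

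\textit{Part (ii)}: Take $K=\lfloor\frac16\log_2t\rfloor$, $H_k=H=\lfloor(t/(3K))^{1/3}\rfloor$, $N=H^2$ and $\beta_k=2^{k-K}$. Then $t_K=3KH^3\le t$, $KN\le n$ and $Ha=\frac12$, so the input is allowed. Since $\sum_k1/\beta_k\le2^K\le t^{1/6}$, inequality \eqref{eq:A} yields
\[
\E\W_t\ge\frac{mH}2\sum_{k=1}^KA_k\ge m\Big(\frac{KH^2}{16}-\frac C4t^{2/3}\Big).
\]
As $KH^2=\Theta(t^{2/3}(\ln t)^{1/3})$, this proves (ii) for large $t$. \qed
\end{proof}

\subsection{Other Losses and Constraints}

\subsubsection{Strongly Convex Losses.}
Curvature of the losses reduces the regret and leaves the violation bounds unchanged.

\begin{corollary}\label{cor:sc}
In Theorem \ref{th:main}, suppose that each $f_i$ is $\alpha$-strongly convex, and use $R_\tau=0$. Then $\R_t(y)\le9+\ell_t/\alpha$ for all $y\in\Xh_t$, and the bounds on $\V_t$ and $\W_t$ still hold.
\end{corollary}
\begin{proof}
In the proof of Theorem \ref{th:general}, the losses now contribute at least $f_\tau(x_\tau)-\delta+\alpha(\tau-1)\delta^2/4$. This is at least $f_\tau(x_\tau)-1$, and for $\tau\ge2$ it is also at least $f_\tau(x_\tau)-1/(\alpha(\tau-1))$. So \eqref{eq:master} becomes $\R_t(y)+2\gamma_t\le8+\min\{t,1+\ell_t/\alpha\}$. This gives the regret bound and $\gamma_t\le6t$. The rest of the argument is unchanged. \qed
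\end{proof}

\subsubsection{Constraints Without Averaging.}
Theorem \ref{th:general} also applies to the customary problem with benchmark $X_t^{min}$. There it bounds the violation by the variation of the constraint gradients. Smoothness is not needed, and additive perturbations of the constraints, as in \cite{valls}, cost nothing.

\begin{corollary}\label{cor:var}
Assume Condition \ref{cond:basic}, with each $g_\tau^{(j)}$ convex and $X_t^{min}\ne\emptyset$. Let $p_1=1$, and for $\tau\ge2$ let $p_\tau$ be the largest of the Lipschitz constants of $g_\tau^{(j)}-g_{\tau-1}^{(j)}$, $j\le m$. Given $t$ and a bound $P\ge\sum_{\tau\le t}p_\tau$, run \eqref{eq:gamma}--\eqref{eq:new} with $c_\tau^{(j)}=g_\tau^{(j)}$, $\lambda_\tau=\lambda=\min\{\frac12,\ell_t/P\}$ and $\rho_\tau=\lambda p_\tau$. Then $\R_t(y)\le2\sqrt t+9$ for all $y\in X_t^{min}$, and
\[
\sum_{\tau=1}^t\sum_{j=1}^m\big[g_\tau^{(j)}(x_\tau)\big]^+\le m\min\big\{P,\ 52\sqrt{P\ell_t}\big\}.
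\]
\end{corollary}
\begin{proof}
Condition \ref{cond:par} holds because $p_\tau\le2$. Theorem \ref{th:general} gives the regret bound, and Lemma \ref{lem:past} gives the violation bound $mP$. This settles the case $P\le2\ell_t$. Otherwise $\lambda=\ell_t/P$, and Theorem \ref{th:general} gives $\sum_\tau v_\tau\le52\ell_t$. Since $\lambda\le1$,
\[
q_\tau(r)=\max\{r^2,(\lambda r)^{2/3}\}\ge(r^2)^{1/4}\big((\lambda r)^{2/3}\big)^{3/4}=\sqrt\lambda\,r .
\]
The violation is therefore at most $52\,m\,\ell_t/\sqrt\lambda=52\,m\sqrt{P\ell_t}$. \qed
\end{proof}

\section{Summary and Conclusions}

With a suitable barrier, penalised FTRL has $O(\sqrt t)$ regret against $\Xh_t$ and needs neither a Slater point nor penalty growth. Its violation attains the optimal dimension-free rates: $\V_t=\Theta(m(1+\log\min\{B,t\}))$ and, for fixed $B$, $\W_t=\Theta(mt^{2/3}\log^{1/3}t)$. Two questions remain. Our lower bounds use many dimensions, and we have not determined the best rate for $\W_t$ when $n$ is fixed. Our update also retains every past constraint, and we do not know whether the same rates can be reached with bounded memory.

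\section*{Appendix A: Proofs}

\subsection*{Proof of Lemma \ref{lem:past}}
\begin{proof}
Let $\tau_1<\dots<\tau_k$ be the rounds $\tau\le t$ with $c_\tau(x_\tau)>0$, and put $\tau_0=0$ and $\tau_{k+1}=t+1$. For $0\le l\le k$ define $d_l(x)=c_{\tau_l}(x)-c_{\tau_l}(x_{t+1})$. By assumption $c_{\tau_l}(x_{\tau_{l+1}})\le0$. Since $d_0=0$ and $d_k(x_{t+1})=0$,
\[
\sum_{l=1}^kc_{\tau_l}(x_{\tau_l})\le\sum_{l=1}^k\big(d_l(x_{\tau_l})-d_l(x_{\tau_{l+1}})\big)=\sum_{l=1}^k(d_l-d_{l-1})(x_{\tau_l}).
\]
The function $d_l-d_{l-1}$ vanishes at $x_{t+1}$ and has Lipschitz constant at most $\sum_{\tau_{l-1}<i\le\tau_l}p_i$. As $D$ has diameter at most $1$, its value at $x_{\tau_l}$ is at most this sum. Adding over $l$ proves the lemma. \qed
\end{proof}

\end{document}
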